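# RLHF and IIA: How Long Perverse Incentives Can Stay Hidden

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning from human feedback (RLHF) can favor the less preferred of two categories of messages when choices violate independence of irrelevant alternatives (IIA). We determine how well this failure of logit reward learning can be concealed, when lists may hold several messages of each category. Suppose choices obey IIA exactly, with odds $\lambda>1$, on all lists of length at most $K$. Failure on longer lists is then ruled out if and only if $\lambda$ is a fraction $a/b$ in lowest terms and $K\ge a+2$. For a fixed base model and fixed irrational, non-Liouville $\lambda$, the shortest list on which failure can occur has length $\exp(\Theta(K^2))$. If IIA instead holds exactly for full rankings, length five always rules out failure, and length four does so only for $\lambda=2$.

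## 1 Introduction

Chatbots are fine-tuned on records of which responses people like best. The usual procedure fits a logit model to those records and steers the language model toward high estimated reward. A logit model assumes IIA: the odds of choosing one response over another do not depend on what else is displayed.

Xu et al. [1] showed that this assumption can be costly. In their *dichotomy model*, each annotator likes one of two categories of messages. Pairwise feedback leads to the category that the majority likes. With three or more responses per query, the same algorithms can converge to the other category.

That failure comes with a warning, because a dichotomy population visibly violates IIA on triples. This suggests a safeguard: check IIA on short lists, and collect feedback on longer lists only if the check passes. We ask how far the failure can be strengthened against this safeguard. Can a population obey IIA perfectly on every list of length at most $K$ and still mislead RLHF? If so, how long must the lists be?

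For an example, suppose that the base model writes an informative response 80% of the time and a concise one otherwise. An informative response wins 60% of head-to-head comparisons. The table gives the probability that an informative response is chosen.

| informative, concise responses listed | 1, 1 | 1, 2 | 2, 1 |
|---|---|---|---|
| dichotomy population | 3/5 | 3/5 | 3/5 |
| logit population | 3/5 | 3/7 | 3/4 |
| population of Section 4.2 | 3/5 | 3/7 | 3/4 |

No amount of data on pairs and triples separates the last two populations. Yet on lists of sixteen, the logit population trains the chatbot to be informative and the last one trains it to be concise.

For this 60:40 split, failure can also be hidden from lists of four. It cannot be hidden from lists of five. In general the threshold depends on the arithmetic of the odds, and for irrational odds there is no threshold (Proposition 1).

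A hidden failure is nevertheless slow to appear. With rewards in a fixed range, exact IIA up to length $K$ implies approximate IIA up to length $\exp(cK^2)$, for any number of categories (Proposition 3). Our construction shows that the order $K^2$ of this exponent is optimal (Proposition 4). The query format also matters: exact IIA for rankings of five implies IIA at every length (Proposition 5).

The closest general result is due to Chierichetti et al. [2]. They show that slates of size $\Theta(\sqrt n)$ are necessary and sufficient to predict a random utility model on $n$ items to small constant error. Extrapolation from length $K$ therefore reaches lengths of order $K^2$ in general. We show that it reaches exponentially further when the data are logit and categories can repeat. Triples are known to suffice within special families: they force Gumbel noise among models with shifted i.i.d. noise [3], and they identify correlated probit models [4]. Our guarantees assume no such family. Seshadri and Ugander [5] study the sample cost of testing IIA, whereas we study what a passed test implies.

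Our question is also one of *finite forcibility*. Hàn, Kiwi, and Pavez-Signé [6] show that subsequences of length three force a binary word to be quasirandom, which corresponds to $\lambda=1$. They also show that piecewise polynomial word limits are finitely forcible. Lovász and Szegedy [7] force graph limits bounded by algebraic curves, a precedent for the role of rational odds. We borrow from Hoeffding [8] and Lehmann [9] the device of expressing a squared discrepancy through rank probabilities. The link between Diophantine approximation and polynomials on the curve $t=s^\lambda$ appears in Coman and Poletsky [10].

## 2 Messages, Choice Models, and IIA

### 2.1 Categories and Lists

A finite set $\mathcal M$ of messages is partitioned into categories $\mathcal M_1,\dots,\mathcal M_q$. A base language model generates a message of category $\tau$ with probability $\zeta_\tau>0$.

A list with *pattern* $(\tau_1,\dots,\tau_n)$ has independent entries. Entry $l$ is drawn from the base model conditioned on $\mathcal M_{\tau_l}$. Categories may repeat, as they do when a language model produces several paraphrases. Our guarantees rely on such lists.

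### 2.2 Choice Models

An individual has a random type $Z$, drawn independently of the list. A *choice model* specifies the law of $Z$ and, for each type and message, a distribution of rewards. Given $Z$, each entry receives an independent reward from its distribution. The individual ranks the entries by reward, breaking ties uniformly, and chooses the first.

Point masses give the hard choice models of [1], and shifted Gumbel distributions give their soft choice models. Conversely, on lists of distinct messages, each of our models is a hard choice model, since the noise can be made part of the type.

With two categories, $f(n_1,n_2)$ denotes the probability that category 1 is chosen from a list with $n_\tau$ entries of category $\tau$.

### 2.3 Example 1: Logit Models

Fix weights $w_\tau>0$. There is a single type, and rewards of category $\tau$ have distribution function $s^{w_\tau}$ on $[0,1]$. Up to an increasing transformation, these are Gumbel rewards shifted by $\ln w_\tau$. Entry $l$ is chosen with probability $w_{\tau_l}/\sum_k w_{\tau_k}$, and rankings follow the Plackett–Luce law.

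With two categories we take the weights to be $(\lambda,1)$ and call $\lambda$ the *odds*. Then
$$f(n_1,n_2)=\frac{\lambda n_1}{\lambda n_1+n_2}.\tag{1}$$

### 2.4 Example 2: Dichotomy Models

There are two categories and two types. Type $z$ gives reward one to $\mathcal M_z$ and zero to the other category. Hence $f(n_1,n_2)=\mathbb P(Z=1)$ whenever both categories are listed. With $\lambda=\mathbb P(Z=1)/\mathbb P(Z=2)$, this agrees with (1) on pairs but not on triples.

### 2.5 IIA on Short Lists

A choice model satisfies *IIA up to length $K$*, with given weights, if its choice probabilities equal the logit ones for every pattern of length at most $K$. It satisfies *IIA for rankings up to length $K$* if the same holds for the law of the whole ranking.

With two categories, it satisfies IIA up to length $K$ *within $\varepsilon$* if (1) holds with error at most $\varepsilon$ whenever $n_1+n_2\le K$.

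These conditions average over the messages in each category, and our guarantees need nothing more. In our counterexamples, reward distributions depend only on the category. They therefore satisfy the conditions message by message, whatever the sizes of the categories.

## 3 RLHF Algorithms

We keep the sampling scheme and architectures of [1], but allow any choice model.

**Assumption 1 (two-category data).** There are two categories. The base model is uniform within each, and $\zeta=\zeta_1\in(0,1)$. The dataset $\mathcal D$ consists of i.i.d. records. Each holds $n\ge2$ independent messages from the base model and the choice of a fresh individual.

**Assumption 2 (architectures).** The reward model assigns a parameter $\psi_\tau$ to all of $\mathcal M_\tau$. Policies are uniform within each category.

*Reward learning followed by policy optimization* (RLPO) first minimizes the logit cross-entropy. Let $I$ be the number of category 1 entries in a record, and let $y$ be its choice. In terms of $\Delta=\psi_1-\psi_2$, the average loss is
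$$\mathcal L(\Delta)=\frac1{|\mathcal D|}\sum_{\mathcal D}\Big[\ln\big(Ie^\Delta+n-I\big)-\Delta\,\mathbf 1(y\in\mathcal M_1)\Big].$$
Given the minimizer $\hat\Delta$, RLPO maximizes $|\mathcal D|$ times the expected reward, minus $\beta>0$ times the KL divergence from the base model. The resulting policy $\hat\pi$ satisfies
$$\frac{P_{\hat\pi}(\mathcal M_1)}{P_{\hat\pi}(\mathcal M_2)}=\frac{\zeta}{1-\zeta}\,e^{\hat\Delta|\mathcal D|/\beta}.\tag{2}$$
*Direct preference optimization* (DPO) minimizes the same loss after using (2) as a change of variables, so it returns the same policy [1, 11]. In every case we consider, a minimizer exists with probability tending to one.

Category 1 will always be the one that wins most pairwise comparisons. We say that RLPO and DPO *succeed at length $n$* if $P_{\hat\pi}(\mathcal M_1)\to1$ in probability as $|\mathcal D|\to\infty$. They *fail at length $n$* if $P_{\hat\pi}(\mathcal M_1)\to0$ in probability.

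## 4 Hidden Perverse Incentives

All proofs are in the appendix.

### 4.1 When Failure Can Hide

**Proposition 1 (hidden failure).** *Under Assumptions 1 and 2, let $\lambda>1$ and $K\ge2$.*

*(a) Suppose $\lambda=a/b$ in lowest terms and $K\ge a+2$. Every choice model that satisfies IIA up to length $K$ with odds $\lambda$ satisfies it at every length, and RLPO and DPO succeed at every length.*

*(b) In all other cases, there is a choice model with a single type that satisfies IIA up to length $K$ with odds $\lambda$, and for which RLPO and DPO fail at all sufficiently large lengths. The model does not depend on $\zeta$.*

To see where arithmetic enters, draw an individual and a category 2 entry. Let $S$ be the probability that this entry beats a fresh category 2 entry, given its reward and the individual's type. Let $T$ be the corresponding probability for a fresh category 1 entry. Then $S$ is uniform on $[0,1]$, and in the logit model $T=S^\lambda$. Lists of length at most $K$ reveal exactly the moments $\mathbb E[S^iT^j]$ with $i+j\le K-1$.

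For $\lambda=3/2$, Young's inequality gives
$$\tfrac13T^3+\tfrac23S^{9/2}\ \ge\ S^3T,$$
with equality only if $T=S^{3/2}$. Under IIA up to length five, both sides have mean $2/11$, so equality holds almost surely.

This argument uses the polynomial equation $t^2=s^3$ of the logit curve. When the curve satisfies no equation of degree at most $K-2$, small deformations of it can adjust the relevant moments independently. We can then give category 2 a small chance of beating every category 1 entry, and cancel the effect on all short lists. Long lists expose that small chance. In the model we construct, category 1 has both the higher pairwise win rate and the higher mean reward.

### 4.2 Triples

In [1], a population that agrees with a logit model on pairs can cause failure as soon as one response is added. Agreement on triples gives more protection.

**Proposition 2 (triples).** *Under Assumptions 1 and 2, if a choice model satisfies IIA up to length 3 with odds $\lambda>1$, then RLPO and DPO succeed at every length $n\le8$. For $\lambda=3/2$ and $\zeta=4/5$, there is such a model for which they fail at every length $n\ge16$.*

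These values of $\lambda$ and $\zeta$ are those of the simulations in [1]. In our model, category 2 rewards are uniform on $[0,1]$. Category 1 rewards are uniform on approximately $[0.12,1.11]$ and then capped at approximately $0.93$.

### 4.3 Extrapolation

For large $K$, the protection grows very quickly.

**Proposition 3 (extrapolation).** *Consider a choice model with any number of categories that satisfies IIA up to length $K\ge2$. Suppose that all ratios of weights are at most $\Lambda$. For every pattern of length $n$, the total variation distance between the law of the chosen position and its logit prediction is at most*
$$8\Lambda n\,\exp\!\Big(-\frac{(K-2)^2}{160\Lambda}\Big).$$

The exponent comes from counting. For irrational $\lambda$, the monomials $s^it^j$ of degree at most $d$ restrict to about $d^2/2$ distinct powers of $s$ on the logit curve. These approximate every power $s^x$ with $x$ near $d$ to accuracy $\exp(-cd^2)$. Multiplying by $S$ shifts $x$ by one, and multiplying by $T$ shifts it by $\lambda$. The two shifts are compatible only if $T$ is very close to $S^\lambda$.

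### 4.4 The Failure Horizon

Fix $\lambda>1$ and $\zeta$. The *failure horizon* $H(K,\varepsilon)$ is the smallest length at which RLPO and DPO fail for some choice model that satisfies IIA up to length $K$ within $\varepsilon$, with odds $\lambda$. It is infinite if there is no such length.

Proposition 1 of [1] implies that $H(2,0)=3$ when $\lambda/(1+\lambda)<(1+\zeta)/3$. The next result gives the order of $\ln H$ as $K$ and $\varepsilon$ vary. Recall that all algebraic irrationals, and almost all real numbers, are not Liouville numbers.

**Proposition 4 (failure horizon).** *Under Assumptions 1 and 2, let $\lambda>1$ be irrational and not a Liouville number. There are constants $c,C,\varepsilon_0>0$, depending only on $\lambda$ and $\zeta$, such that for all $K\ge2$ and $0\le\varepsilon<\varepsilon_0$,*
$$c\,\min\{K^2,\ln(K/\varepsilon)\}\ \le\ \ln H(K,\varepsilon)\ \le\ C\,\min\{K^2,\ln(K/\varepsilon)\}.$$
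*In particular, $H(K,0)=\exp(\Theta(K^2))$. If instead $\lambda=a/b>1$ in lowest terms and $K\ge a+2$, the same bounds hold with $\ln(K/\varepsilon)$ in place of the minimum.*

Thus the order $K^2$ in Proposition 3 cannot be improved. The proposition also shows what imprecision costs. Once $K$ is of order $\sqrt{\ln(1/\varepsilon)}$ or larger, the horizon is polynomial in $K/\varepsilon$, for both kinds of odds covered.

### 4.5 Rankings

Under a logit model, a ranking is a sequence of choices. One might therefore expect rankings and choices to provide similar checks. They do not.

**Proposition 5 (rankings).**

*(a) With any number of categories and any weights, IIA for rankings up to length 5 implies IIA for rankings at every length. In particular, under Assumptions 1 and 2 with $\lambda>1$, RLPO and DPO succeed at every length.*

*(b) Under Assumptions 1 and 2, for every $\lambda>1$ other than 2, some choice model satisfies IIA for rankings up to length 4 with odds $\lambda$, while RLPO and DPO fail at all sufficiently large lengths. For $\lambda=2$, length 4 rules out failure and length 3 does not.*

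Choices reveal where the point $(S,T)$ lies. Rankings can also test the differential equation $s\,dt=\lambda t\,ds$ of the logit curve. Unlike the curve itself, this equation is polynomial for every $\lambda$.

## 5 Closing Remarks

The failure identified by Xu et al. can be strengthened to pass an exact IIA check on choices from lists of any bounded length, unless the odds are a sufficiently simple fraction. For typical odds, the price of this concealment is that failure requires lists of length $\exp(\Theta(K^2))$. An exact check on rankings of five leaves no room for it.

We have not determined the constant in this exponent, and the constants in Proposition 3 are too weak to guide practice at small $K$. For the 60:40 example, we know only that $9\le H(3,0)\le16$. Our results concern RLPO and DPO. They do not address the failures of inclusive learning and sequence likelihood calibration that are also studied in [1].

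## Appendix A: Proofs

### A.1 Moments and the Failure Criterion

We first remove ties.

**Lemma 1.** *Without changing the law of any ranking, we may replace rewards by scores $X\in[0,1]$ with the following properties. Given $Z$, the scores are independent. Their distribution functions $F_\tau$ depend only on $Z$ and the category, and $\sum_\tau\zeta_\tau F_\tau(u)=u$. In particular, each $F_\tau$ is Lipschitz.*

*Proof.* Given $Z$, let $G$ be the distribution function of the reward of a message drawn from the base model. Replace each reward $R$ by
$$X=G(R-)+V\big(G(R)-G(R-)\big),$$
where $V$ is a fresh uniform variable. If $R$ has law $G$, then $X$ is uniform on $[0,1]$, which gives the identity. Since the $F_\tau$ are nondecreasing, the identity makes each of them Lipschitz, so scores almost surely do not tie. If $R<R'$, then $X\le X'$. Rewards tie only at atoms of $G$, almost surely, and there the variables $V$ break ties uniformly. ∎

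Choose a *reference category* of smallest weight, and scale the weights so that its weight is one. With two categories, this is category 2. Write $F_*$ for its distribution function. In the logit model, $F_\tau=F_*^{w_\tau}$.

For an entry of category $\tau$, put $U=F_*(X)$ and $T_\tau(s)=\mathbb P(U\le s\mid Z)$. Let $S$ be uniform on $[0,1]$ and independent of $Z$. When $\tau$ is understood, write $T=T_\tau(S)$ and $\lambda=w_\tau$.

**Lemma 2.** *IIA up to length $K$ implies*
$$\mathbb E[S^iT^j]=\int_0^1s^{i+\lambda j}\,ds\qquad\text{for } i,j\ge0,\ i+j\le K-1.\tag{3}$$
*With two categories and $\tau=1$, the converse holds, and IIA within $\varepsilon$ implies (3) with error at most $\varepsilon$.*

*Proof.* Given $Z$, the value $U$ of a reference entry is uniform, so it almost surely ties with no other. The entry is therefore chosen exactly when its value $U$ is the largest. If it is listed with $i$ other reference entries and $j$ entries of category $\tau$, this has probability $\mathbb E[S^iT^j]$. The logit value is $1/(1+i+\lambda j)$. With two categories, symmetry gives
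$$1-f(j,i+1)=(i+1)\,\mathbb E[S^iT^j],\tag{4}$$
which proves the remaining claims. ∎

Under Assumption 1, let $\rho_n$ be the probability that the choice is in $\mathcal M_1$. The next lemma adapts the argument in Appendix A.1 of [1].

**Lemma 3.** *Suppose $0<f(1,1)<1$. RLPO and DPO succeed at length $n$ if $\rho_n>\zeta$, and fail if $\rho_n<\zeta$.*

*Proof.* We have $0<\mathbb ET<1$, so $0<\mathbb E[S^iT^j]<\mathbb E[S^i]$ for $j\ge1$. By (4), either category can be chosen from a list containing both. With probability tending to one, both events occur in $\mathcal D$. Then $\mathcal L(\Delta)\to\infty$ as $\Delta\to\pm\infty$, so a minimizer exists.

Since $0\le\mathcal L''\le1/4$, the minimizer has the sign of $-\mathcal L'(0)$ and satisfies $|\hat\Delta|\ge4|\mathcal L'(0)|$. By the law of large numbers, $-\mathcal L'(0)\to\rho_n-\zeta$. The claim follows from (2). ∎

We will use two estimates of $\rho_n$. First, let $\rho_n^0$ be its logit value. Since $I$ is binomial with parameters $n$ and $\zeta$,
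$$\rho_n^0-\zeta=\mathbb E\,\frac{(\lambda-1)I(n-I)}{n(\lambda I+n-I)}\ \ge\ \frac{(\lambda-1)\zeta(1-\zeta)}{2\lambda}=:g>0.\tag{5}$$

Second, call a model *$\delta$-capped* if it has a single type, category 2 rewards are uniform on $[0,1]$, and category 1 rewards share a distribution on $[0,1-\delta]$. Category 1 cannot be chosen if any reward exceeds $1-\delta$. Hence
$$\rho_n\le\big(1-(1-\zeta)\delta\big)^n.\tag{6}$$
Because $\ln(1/\zeta)\le(1-\zeta)/\zeta$, the right side is less than $\zeta$ for all $n\ge1/(\zeta\delta)$.

### A.2 Hidden Failure

**Lemma 4.** *With two categories, let $\lambda=a/b>1$ and $K\ge a+2$. IIA up to length $K$ within $\varepsilon$ implies $\mathbb E|T-S^\lambda|^{b+1}\le(b+2)\varepsilon$.*

*Proof.* Define
$$Y(s,t)=\int_{s^\lambda}^t\big(u^b-s^{\lambda b}\big)\,du=\frac{t^{b+1}}{b+1}-s^at+\frac{b}{b+1}s^{a+\lambda}.$$
Since $|u^b-v^b|\ge|u-v|^b$ for $u,v\ge0$, we have $Y(s,t)\ge|t-s^\lambda|^{b+1}/(b+1)$.

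Also $Y(S,S^\lambda)=0$, and the two monomials involving $t$ have degree at most $a+1\le K-1$. Lemma 2 therefore gives
$$\mathbb EY(S,T)=\mathbb E\big[Y(S,T)-Y(S,S^\lambda)\big]\le\frac{\varepsilon}{b+1}+\varepsilon.\qquad∎$$

For the construction, index the pairs $k=(i,j)$ of nonnegative integers with $i+j\le K-2$, and put $x_k=i+\lambda j$. There are fewer than $K^2$ such pairs. Let $\mu$ be the smallest eigenvalue of the matrix
$$\Gamma_{kl}=\int_0^1s^\lambda(1-s)\,s^{x_k+x_l}\,ds.$$
If the $x_k$ are distinct, the functions $s^{x_k}$ are linearly independent, so $0<\mu\le1$.

**Lemma 5.** *If the $x_k$ are distinct, there is a $\delta$-capped model with $\delta=\mu^2/(2K^5)$ that satisfies IIA up to length $K$ with odds $\lambda$.*

*Proof.* Let $r=\mu/K^4$. For a vector $c$ with $\|c\|_2\le r$, we have $\|c\|_1\le Kr\le1/K$. Define
$$h_c(s)=\sum_kc_ks^{x_k},\qquad t_c(s)=s^\lambda\big(1+(1-s)h_c(s)\big).$$
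Then $t_c(0)=0$ and $t_c(1)=1$. Using $|h_c|\le\|c\|_1$ and $|sh_c'|\le\lambda(K-2)\|c\|_1$, we get
$$t_c'(s)=s^{\lambda-1}\big[\lambda+\lambda(1-s)h_c-sh_c+(1-s)sh_c'\big]\ge\lambda s^{\lambda-1}\big(1-K\|c\|_1\big)\ge0.$$
So $t_c$ is a distribution function. Let $\tilde t_c$ equal $t_c$ on $[0,1-\delta)$ and equal one on $[1-\delta,1]$. Use $\tilde t_c$ as the category 1 reward distribution of a $\delta$-capped model. In this model, $T=\tilde t_c(S)$.

The equations (3) that do not involve $T$ hold automatically. The others say that, for every $k=(i,j)$,
$$D_k(c):=\frac1{j+1}\int_0^1s^i\big(\tilde t_c(s)^{j+1}-s^{\lambda(j+1)}\big)\,ds=0.$$

Replacing $\tilde t_c$ by $t_c$ changes $D_k$ by at most $\delta$. For $t,t_0\in[0,1]$, Taylor's theorem gives
$$\Big|\frac{t^{j+1}-t_0^{j+1}}{j+1}-t_0^j(t-t_0)\Big|\le\frac j2(t-t_0)^2.$$
Apply this with $t=t_c(s)$ and $t_0=s^\lambda$, for which $|t-t_0|\le Kr$. We obtain $D(c)=\Gamma c+R(c)$, where $R$ is continuous and $|R_k(c)|\le K^3r^2/2+\delta$. Hence
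$$\|R(c)\|_2\le K^4r^2/2+K\delta=\mu r.$$
The map $c\mapsto-\Gamma^{-1}R(c)$ therefore sends the ball $\|c\|_2\le r$ into itself. By Brouwer's theorem it has a fixed point, and there $D(c)=0$. Lemma 2 completes the proof. ∎

**Proof of Proposition 1.** (a) Lemma 4 with $\varepsilon=0$ gives $T=S^\lambda$ almost surely. By Lemma 2, IIA holds at every length. Success follows from (5) and Lemma 3.

(b) Suppose $i+\lambda j=i'+\lambda j'$ for two of the index pairs, with $j>j'$. Then $\lambda=(i'-i)/(j-j')$, so its numerator in lowest terms is at most $K-2$. That is case (a). In all other cases the $x_k$ are distinct, and the claim follows from Lemma 5, (6), and Lemma 3. ∎

In this model, the mean reward of category 1 equals $f(1,1)=\lambda/(1+\lambda)$, and that of category 2 is $1/2$.

### A.3 Triples

We use Favard's inequality [12]: a nonnegative concave function $\varphi$ on $[0,1]$ satisfies $\int\varphi^2\le\frac43(\int\varphi)^2$.

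**Proof of Proposition 2.** With the scores of Lemma 1, let $\varphi=F_2-F_1$. Then $F_1(u)=u-(1-\zeta)\varphi(u)$ and $\varphi(0)=\varphi(1)=0$. A message from the base model has a uniform score, so integration by parts gives
$$\rho_n=n\zeta\,\mathbb E\!\int_0^1u^{n-1}\,dF_1=\zeta+n(n-1)\zeta(1-\zeta)\,\mathbb E\big[S^{n-2}\varphi(S)\big].\tag{7}$$

Since $du=\zeta\,dF_1+(1-\zeta)\,dF_2$, the first two moments of $\varphi(S)$ are linear combinations of terms $\mathbb E\int F_\tau\,dF_{\tau'}$ and $\mathbb E\int F_\tau F_{\tau'}\,dF_{\tau''}$. These are choice probabilities on pairs and triples. The two moments therefore take their logit values.

In the logit model, $\varphi=s-s^\lambda$ at the point $u=\zeta s^\lambda+(1-\zeta)s$. Its slope is $(1-y)/(\zeta y+1-\zeta)$ with $y=\lambda s^{\lambda-1}$, and this decreases in $s$. So this $\varphi$ is concave, and it is positive on $(0,1)$. Writing $m=\mathbb E\varphi(S)>0$, Favard's inequality gives $\operatorname{Var}\varphi(S)\le m^2/3$.

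The standard deviation of $S^j$ is $j/((j+1)\sqrt{2j+1})$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[S^j\varphi(S)\big]\ge\frac m{j+1}\Big(1-\frac j{\sqrt{6j+3}}\Big).$$
This is positive for $0\le j\le6$. By (7) and Lemma 3, both algorithms succeed for $n\le8$.

For the example, the equation
$$64\alpha(3-2\alpha)^2=63(4-3\alpha)$$
has a root $\alpha\in(0.817,0.818)$, because the difference of its sides changes sign on that interval. Put
$$v=\frac{0.9}{\alpha^2(3-2\alpha)},\qquad R_{\max}=0.6+\frac{0.45}{3-2\alpha}.$$
Let category 2 rewards be uniform on $[0,1]$. Let category 1 rewards be distributed as $R=R_{\max}-v(\alpha-V)_+$, with $V$ uniform. The bounds on $\alpha$ give $0<R<0.93$. For an independent copy $R'$,
$$\mathbb ER=R_{\max}-\frac{v\alpha^2}2=\frac35,\qquad \operatorname{Var}R=\frac{v^2\alpha^3(4-3\alpha)}{12}=\frac{12}{175},\qquad \mathbb E|R-R'|=\frac{v\alpha^2(3-2\alpha)}3=\frac3{10}.$$
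Therefore
$$f(1,1)=\mathbb ER=\tfrac35,\qquad f(1,2)=\mathbb ER^2=\tfrac37,\qquad f(2,1)=\mathbb E\max(R,R')=\tfrac34.$$
These agree with (1) for $\lambda=3/2$. The model is $0.07$-capped, so for $\zeta=4/5$ and $n\ge16$, (6) gives $\rho_n\le0.986^{16}<0.8$. Lemma 3 gives failure. ∎

### A.4 Extrapolation

We write $\|\cdot\|$ for the $L^2$ norm, both of functions on $[0,1]$ and of random variables. We use the classical Müntz distance formula [13, Section 4.2]. For $x\ge0$ and distinct $y_1,\dots,y_N\ge0$,
$$\operatorname{dist}\big(s^x,\ \operatorname{span}\{s^{y_1},\dots,s^{y_N}\}\big)=\frac1{\sqrt{2x+1}}\prod_{l=1}^N\frac{|x-y_l|}{x+y_l+1}.\tag{8}$$
Let $\mathcal V_d$ be the span of the functions $s^{i+\lambda j}$ with $i,j\ge0$ and $i+j\le d$.

**Lemma 6.** *Let $\lambda\ge1$, $d\ge2$, and $m=d-1$. Suppose the numbers $i+\lambda j$ with $i+j\le m$ are distinct. Then $\operatorname{dist}(s^x,\mathcal V_m)\le e^{-d^2/(8\lambda)}$ for all $x\in[m,m+\lambda+1]$.*

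*Proof.* Every factor in (8) is at most one. Consider the exponents $y=i+\lambda j$ with $m/2\le i+j\le m$. Their number is
$$\sum_{l=\lceil m/2\rceil}^m(l+1)\ge\frac{m+1}2\Big(\frac{3m}4+1\Big)\ge\frac{3d^2}8.$$
For each of them, both $x$ and $y$ lie in $[m/2,3\lambda m]$. The ratio $r$ of the smaller to the larger is thus at least $1/(6\lambda)$. The corresponding factor is at most $(1-r)/(1+r)\le e^{-2r}\le e^{-1/(3\lambda)}$. ∎

The next lemma is the main step.

**Lemma 7.** *Let $\lambda\ge1$, and let $d\ge0$ be an integer. Suppose every polynomial $Q$ of total degree at most $d$ satisfies*
$$\mathbb E\big[Q(S,T)^2\big]\le4\int_0^1Q(s,s^\lambda)^2\,ds.\tag{9}$$
*Then $\mathbb E\big[S^d\,|T-S^\lambda|\big]\le6\sqrt\lambda\,e^{-d^2/(16\lambda)}$.*

*Proof.* For $d\le1$ the bound exceeds one, so let $d\ge2$ and $m=d-1$. If two exponents $i+\lambda j$ with $i+j\le m$ coincide, then $\lambda=a/b$ with $b\le a\le m$. Taking $Q=t^b-s^a$ in (9) gives $T=S^\lambda$ almost surely. We may therefore assume that Lemma 6 applies. Put $\eta=e^{-d^2/(8\lambda)}$ and $x_*=m+\lambda+1$.

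*Approximate shifts.* By (9), the map $J:Q(s,s^\lambda)\mapsto Q(S,T)$ is well defined and linear on $\mathcal V_d$, with norm at most 2. For $h\in\mathcal V_m$,
$$J(sh)=S\,Jh,\qquad J(s^\lambda h)=T\,Jh.$$
Let $\Pi$ be the orthogonal projection onto $\mathcal V_m$. For $x\in[m,x_*]$, define the random variable $W_x=J\Pi s^x$. Note that $W_m=S^m$.

By Lemma 6, $\|\Pi s^{x+1}-s\,\Pi s^x\|\le2\eta$ and $\|\Pi s^{x+\lambda}-s^\lambda\Pi s^x\|\le2\eta$. Also $|s^x-s^y|\le|x-y|$ for $x,y\ge1$. Hence, whenever all subscripts lie in $[m,x_*]$,
$$\|W_{x+1}-SW_x\|\le4\eta,\qquad\|W_{x+\lambda}-TW_x\|\le4\eta,\qquad\|W_x-W_y\|\le2|x-y|.\tag{10}$$

*Comparing the shifts.* Let $\sigma=\operatorname{sign}(T-S^\lambda)$. Define the continuous functions
$$\Phi(x)=\mathbb E\big[\sigma S^{x_*-x}|W_x|\big]\quad\text{on }[m,x_*],$$
$$\Psi(x)=\mathbb E\big[|T-S^\lambda|\,S^{m+1-x}|W_x|\big]\quad\text{on }[m,m+1].$$
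For $x\in[m,m+\lambda]$, (10) gives
$$\Phi(x+1)-\Phi(x)=\mathbb E\big[\sigma S^{x_*-x-1}\big(|W_{x+1}|-S|W_x|\big)\big]\le4\eta.$$
For $x\in[m,m+1]$, it gives
$$\Phi(x+\lambda)-\Phi(x)=\mathbb E\big[\sigma S^{m+1-x}\big(|W_{x+\lambda}|-T|W_x|\big)\big]+\Psi(x)\ge\Psi(x)-4\eta.$$
Every continuous function $\Phi$ satisfies
$$\int_m^{m+1}\big(\Phi(x+\lambda)-\Phi(x)\big)\,dx=\int_m^{m+\lambda}\big(\Phi(x+1)-\Phi(x)\big)\,dx,$$
as one sees by writing both sides with an antiderivative. Consequently,
$$\int_m^{m+1}\Psi(x)\,dx\le4\eta(1+\lambda)\le8\lambda\eta.$$

*Passing to the endpoint.* On $[m,m+1]$ we have $S^{m+1-x}\ge S$. The last bound in (10) then gives $\Psi(x)\ge\Psi(m)-2(x-m)$. Since $\Psi\ge0$ and $\Psi(m)\le1$, the integral of $\Psi$ is at least $\Psi(m)^2/4$. Therefore
$$\mathbb E\big[S^d|T-S^\lambda|\big]=\Psi(m)\le\sqrt{32\lambda\eta}\le6\sqrt\lambda\,e^{-d^2/(16\lambda)}.\qquad∎$$

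We now convert this estimate into one about choices.

**Lemma 8.** *Suppose all weights lie in $[1,\Lambda]$ and (9) holds for every category. For every pattern of length $n\ge2d$, the law of the chosen position is within total variation distance $8\Lambda n\,e^{-d^2/(40\Lambda)}$ of the logit law.*

*Proof.* Put $\theta=e^{-d^2/(40\Lambda)}$ and $s_0=e^{-d/(80\Lambda)}$. Take independent uniform variables $V_1,\dots,V_n$, independent of $Z$. Generate the score $X_l$ as the $V_l$-quantile of $F_{\tau_l}$, and set
$$U_l=F_*(X_l),\qquad U_l^0=V_l^{1/w_{\tau_l}}.$$
The position $L$ of the largest $U_l^0$ has the logit law.

Given $Z$, both $U_l$ and $U_l^0$ are nondecreasing in $V_l$, so the events $\{U_l\le s\}$ and $\{U_l^0\le s\}$ are nested. Writing $\vee$ for the maximum, Lemma 7 gives
$$\mathbb E\big|U_l\vee s_0-U_l^0\vee s_0\big|=\int_{s_0}^1\mathbb E\big|T_{\tau_l}(s)-s^{w_{\tau_l}}\big|\,ds\le s_0^{-d}\cdot6\sqrt\Lambda\,e^{-d^2/(16\Lambda)}=6\sqrt\Lambda\,\theta^2.$$

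Let $m_l=s_0\vee\max_{k\ne l}U_k^0$. Consider three events.

1. Some $|U_l\vee s_0-U_l^0\vee s_0|$ exceeds $2\theta$. By Markov's inequality, this has probability at most $3n\sqrt\Lambda\,\theta$.
2. All $U_l^0$ are below $s_0$. This has probability at most $s_0^n\le s_0^{2d}=\theta$.
3. Some $U_l^0$ lies in $[m_l,m_l+4\theta]$. Each $U_l^0$ is independent of $m_l$ and has density at most $\Lambda$, so this has probability at most $4n\Lambda\theta$.

If none of them occurs, then for every $k\ne L$,
$$U_L\vee s_0>m_L+2\theta\ge U_k\vee s_0.$$
Thus $U_L>U_k$, so $X_L>X_k$, and the individual chooses position $L$. The three probabilities sum to at most $8\Lambda n\theta$. ∎

**Proof of Proposition 3.** For $n\le K$ the distance is zero. Otherwise, take $d=\lfloor(K-1)/2\rfloor\ge(K-2)/2$. If $Q$ has degree at most $d$, then $Q^2$ has degree at most $K-1$. Lemma 2 gives $\mathbb E[Q(S,T)^2]=\int_0^1Q(s,s^\lambda)^2\,ds$ for every category. So (9) holds, and Lemma 8 applies. ∎

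### A.5 The Failure Horizon

**Lemma 9.** *Let $\lambda>1$ be irrational and not a Liouville number. There is $B\ge1$ such that, for all integers $k\ge1$, all $y\in[0,\lambda/2]$, and all real coefficients $c_{ij}$,*
$$\Big\|\sum_{0\le i,j<k}c_{ij}\,s^{y+i+\lambda j}\Big\|\ge e^{-Bk^2}\max_{i,j}|c_{ij}|.$$

*Proof.* The distance from $j\lambda$ to the nearest integer is bounded below by an inverse polynomial in $j$. Hence it is at least $e^{-\kappa j}$ for some $\kappa>0$ and all $j\ge1$.

Let $x$ be the exponent of a coefficient of largest absolute value. It suffices to bound from below the distance (8) between $s^x$ and the span of the other $k^2-1$ powers.

Group the exponents into $k$ rows according to $j$. Each row consists of $k$ points at unit spacing. For $r\ge2$, its $r$th closest point to $x$ is at distance at least $(r-1)/2$. Its closest point is either $x$ itself, which is omitted, or is at distance at least $e^{-\kappa k}$. The numerators from each row therefore have product at least
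$$e^{-\kappa k}\,\frac{(k-1)!}{2^{k-1}}\ge\Big(\frac{k}{4e^{1+\kappa}}\Big)^k.$$
There are $k^2$ denominators, counting $\sqrt{2x+1}$, and each is at most $4\lambda k$. So we may take $B=1+\kappa+\ln(16\lambda)$. ∎

**Proof of Proposition 4.** Let $\varepsilon_0=\min\{g,1/(1+\lambda)\}$, with $g$ from (5). For $\varepsilon<\varepsilon_0$, every model under consideration has $0<f(1,1)<1$, so Lemma 3 applies. Write $H=H(K,\varepsilon)$. Implied constants depend only on $\lambda$ and $\zeta$.

*Upper bound in terms of $\varepsilon$.* For $\varepsilon>0$, take the logit model and cap its category 1 rewards at $1-\delta$, where $\delta=\varepsilon/(\lambda K)$. On a list of length at most $K$, some reward changes with probability at most $K\lambda\delta=\varepsilon$. By (6), $H\le\lceil\lambda K/(\zeta\varepsilon)\rceil$. Hence $\ln H=O(\ln(K/\varepsilon))$ for every $\lambda>1$.

*Upper bound in terms of $K$.* Let $\lambda$ be irrational and not Liouville. In the notation of Lemma 5,
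$$c^\top\Gamma c\ge\big\|s^{\lambda/2}(1-s)h_c(s)\big\|^2.$$
The function on the right has coefficients $c_{(i,j)}-c_{(i-1,j)}$ for $0\le i,j<K$, where undefined entries of $c$ are zero. Each entry of $c$ is a sum of at most $K$ of these differences. One difference thus has absolute value at least $\|c\|_\infty/K\ge\|c\|_2/K^2$.

Lemma 9 now gives $\mu\ge K^{-4}e^{-2BK^2}$. By Lemma 5 and (6),
$$H\le\big\lceil2K^5/(\zeta\mu^2)\big\rceil=\exp(O(K^2)).$$

*A necessary condition for failure.* By Lemma 3 and (5), failure at length $n$ requires
$$|\rho_n-\rho_n^0|\ge g.\tag{11}$$
For $n\le K$, the left side is at most $\varepsilon<g$. Hence $H>K$, and in particular $\ln H>1$.

*Lower bound for irrational odds.* Let $d$ be the largest nonnegative integer with
$$d+1\le\min\Big\{\frac{K+1}2,\ \sqrt{\frac{\ln(1/\varepsilon)}{2B+2}}\Big\}.$$
If there is none, take $d=0$, for which (9) is trivial. Otherwise $2d\le K-1$. For $Q$ of degree at most $d$ with coefficients $c_{ij}$, Lemmas 2 and 9 give
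$$\mathbb E[Q(S,T)^2]-\|Q(s,s^\lambda)\|^2\le\varepsilon\Big(\sum|c_{ij}|\Big)^2\le\varepsilon(d+1)^4e^{2B(d+1)^2}\|Q(s,s^\lambda)\|^2\le\|Q(s,s^\lambda)\|^2.$$
So (9) holds in either case. Lemma 8 and (11) give $8\lambda He^{-d^2/(40\lambda)}\ge g$, and hence $d^2=O(\ln H)$. By the choice of $d$,
$$\min\{K^2,\ln(1/\varepsilon)\}\le(2B+2)(d+2)^2=O(\ln H).$$
Adding $\ln K\le\ln H$ proves the lower bound.

*Lower bound for rational odds.* By (4) and Lemma 4,
$$|\rho_n-\rho_n^0|\le n^2\,\mathbb E|T-S^\lambda|\le n^2\big((b+2)\varepsilon\big)^{1/(b+1)}.$$
With (11), this gives $\ln(1/\varepsilon)=O(\ln H)$, and $H=\infty$ when $\varepsilon=0$. Adding $\ln K\le\ln H$ completes the proof. ∎

### A.6 Rankings

**Lemma 10.** *Let $K\le4$. A $\delta$-capped model that satisfies IIA up to length $K$ also satisfies IIA for rankings up to length $K$.*

*Proof.* Both this model and the logit model have a single type and uniform category 2 rewards. Let $R$ be a category 1 reward, with distribution function $t$. By Lemma 2, it suffices to express all ranking probabilities through the moments $\int_0^1s^it(s)^j\,ds$ with $i+j\le K-1$. By symmetry, we need only the law of the word of categories, read from best to worst. Lists with one category are trivial.

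If there is exactly one category 2 entry, the number of entries below it is binomial with success probability $t(S)$. Its law is determined by $\int t^j$ for $j\le K-1$.

If there is exactly one category 1 entry, the number below it is binomial with success probability $R$. Its law is determined by $\mathbb ER^l=1-l\int s^{l-1}t(s)\,ds$ for $1\le l\le K-1$.

The remaining case has $K=4$ and two entries of each category. Here
$$\mathbb P(1122)=\int_0^12s(1-t)^2\,ds,\qquad\mathbb P(2211)=\int_0^12(1-s)t^2\,ds.$$
Split the list into two pairs, each containing both categories. With a single type, the two comparisons are independent, so
$$f(1,1)^2=\mathbb P(1122)+\tfrac12\mathbb P(1212),\qquad(1-f(1,1))^2=\mathbb P(2211)+\tfrac12\mathbb P(2121).$$
Finally, the three words starting with 1 have total probability $f(2,2)$, and the other three have total probability $1-f(2,2)$. This determines $\mathbb P(1221)$ and $\mathbb P(2112)$. ∎

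**Proof of Proposition 5.** (a) Fix a category $\tau$. Let $X$ and $X_*$ be scores of category $\tau$ and of the reference category, independent given $Z$. Define
$$A(u)=\int_0^u\big(F_*\,dF_\tau-w_\tau F_\tau\,dF_*\big)=\mathbb E\big[\mathbf 1(X_*<X<u)-w_\tau\mathbf 1(X<X_*<u)\ \big|\ Z\big].$$
For any category $\tau'$, the quantity $\mathbb E\int A^2\,dF_{\tau'}$ is the expectation of a function of the ranking of five entries. Four entries supply two copies of $(X,X_*)$, and the fifth supplies $u$. This quantity therefore equals its logit value, which is zero because $F_\tau=F_*^{w_\tau}$ in the logit model.

Summing over $\tau'$ with weights $\zeta_{\tau'}$ gives $\mathbb E\int_0^1A(u)^2\,du=0$. Since $A$ is continuous, it almost surely vanishes identically. Thus $F_*F_\tau'=w_\tau F_\tau F_*'$ almost everywhere.

Let $(u_0,1]$ be the interval on which both distribution functions are positive. There, $\ln F_\tau-w_\tau\ln F_*$ is locally absolutely continuous, has derivative zero almost everywhere, and vanishes at 1. So $F_\tau=F_*^{w_\tau}$ on $(u_0,1]$. One of the two functions vanishes at $u_0$, so by continuity both do. The identity therefore holds on all of $[0,1]$.

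For almost every type, then, the values $U=F_*(X)$ are independent with distribution functions $s^{w_\tau}$. Rankings of every length have the logit law. Success follows from (5) and Lemma 3.

(b) If $\lambda>1$ and $\lambda\ne2$, then $\lambda$ is irrational or has numerator at least 3. The capped model constructed for Proposition 1(b) with $K=4$ satisfies IIA for rankings up to length 4, by Lemma 10. For $\lambda=2$, the same argument applies with $K=3$, and Proposition 1(a) applies with $K=4$. ∎
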